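# Dempster's Rule from Order Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson showed that Dempster's rule is determined by two equations: combination commutes with Bayesian conditioning of a source, and non-conflicting certain evidence leaves a two-point probability unchanged. In this paper both equations are replaced by comparisons. The rules satisfying the weaker assumptions are classified: they differ from Dempster's rule only by one exponent for each source. Wilson's theorem follows. For rules that are invariant under refinement of the frame, the comparisons are needed only for degrees of belief. This gives a characterisation of Dempster's rule for belief functions that assumes no product, normalisation, linearity, associativity or continuity.

## 1 INTRODUCTION

Dempster's rule [Dempster, 67; Shafer, 76] multiplies the probabilities supplied by several sources, discards the contradictory combinations and rescales the rest. A justification of the rule has to explain where this arithmetic comes from. Wilson [93] derived it from two assumptions, (A) and (B). However, (A) is itself an exact formula relating combined probabilities before and after conditioning. Wilson remarked on its strength, and he also asked what happens if (B) is altered.

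Here (A) is replaced by a sandwich inequality. If the possibilities for one source are divided into two cases, the combined probability of an event should lie somewhere between the values it would have in the two cases. Assumption (B) is replaced by the requirement that non-conflicting certain evidence leaves two alternatives possible and preserves their order. All rules with these properties are found (Theorem 1). The corresponding result is also proved when the assumptions concern only beliefs in propositions of interest (Theorem 2).

Sections 2 and 3 set out the framework; section 4 describes Dempster's rule and earlier justifications; section 5 defines conditioning; section 6 gives the assumptions and the results, which are proved in section 7; section 8 shows that the conditions in the characterisation for belief functions are independent.

## 2 SOURCE STRUCTURES AND BELIEF FUNCTIONS

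The framework is that of [Wilson, 93]. A *frame* is a non-empty finite subset of $\mathbb N$. Other finite sets used below, such as products of frames, are treated as frames by means of a fixed coding.

**Definition: Source Structure**

A source structure over the frame $\Theta$ consists of a frame $\Omega$, a probability function $P$ on $\Omega$, and a map $I:\Omega\to2^\Theta$ with $P(l)=0$ whenever $I(l)=\emptyset$.

The element $l$ is read as implying the proposition $I(l)$. The associated *mass function* and *belief function* are $m(X)=P\{l:I(l)=X\}$ and $Bel(X)=P\{l:I(l)\subseteq X\}$. Sets of positive mass are called *focal*.

**Definition: Multiple Source Structure**

A multiple source structure $s$ consists of a frame $\Theta$, a non-empty finite index set $\psi\subset\mathbb N$, and a source structure $(\Omega_i,P_i,I_i)$ over $\Theta$ for each $i\in\psi$.

**Definition: Refinement**

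If $\rho:\Theta'\to\Theta$ is onto, $s^\rho$ is the structure over $\Theta'$ obtained by replacing each $I_i(l)$ by $\rho^{-1}(I_i(l))$.

## 3 COMBINATION RULES

Put $\Omega^s=\prod_{i\in\psi}\Omega_i$ and $I^s(\omega)=\bigcap_{i\in\psi}I_i(\omega_i)$. An element $\omega\in\Omega^s$ is *live* if $I^s(\omega)\ne\emptyset$ and $P_i(\omega_i)>0$ for all $i$. The structure $s$ is *combinable* if it has a live element.

**Definition: C-rule**

A C-rule $\pi$ assigns a probability function $\pi^s$ on $\Omega^s$ to every combinable $s$. The combined belief in $X\subseteq\Theta$ is
$$Bel^s(X)=\pi^s\{\omega:I^s(\omega)\subseteq X\}.$$

A C-rule may be discontinuous, may treat the sources differently, and may depend on the names of the elements of the $\Omega_i$.

## 4 DEMPSTER'S RULE OF COMBINATION

### 4.1 THE DEMPSTER C-RULE AND POWER RULES

**Definition: Power Rule**

For each $\Theta$ and $\psi$ choose real exponents $a_i>0$ $(i\in\psi)$. The corresponding power rule gives each live $\omega$ a probability proportional to
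$$\prod_{i\in\psi}P_i(\omega_i)^{a_i},$$
and gives the other elements probability zero. The *Dempster C-rule* $\pi_{DS}$ is the power rule with all exponents equal to 1.

### 4.2 DISCUSSION OF EARLIER JUSTIFICATIONS

The closest result is Wilson's theorem, stated in section 6. Other axiomatic derivations also begin with algebraic conditions. Dubois and Prade [86] take the joint mass to be a function of the individual masses. Klawonn and Smets [92] represent updating by a matrix acting on mass functions, and require it to commute with conditioning. See also [Smets, 90; Klawonn and Schwecke, 92; Hájek, 92].

Powers are familiar in related problems. Chambers, Masatlioglu and Raymond [23] consider continuous, support-preserving transformations of a single probability function on at least three states. They show that those which commute with conditioning are weighted powers. Here neither commutation nor continuity is assumed.

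Billot et al. [05] and Hamze Bajgiran and Owhadi [21] derive weighted-average formulae by assuming that the output for a union is a convex combination of the outputs for its two parts. This requires one coefficient to serve for all events. The sandwich inequality allows a different coefficient for each event, so their theorems do not apply directly.

The name 'sandwich' comes from [Pearl, 90], and the principle is a relative of the sure-thing principle [Savage, 54] and of betweenness [Dekel, 86]. Pearl objected that belief functions violate it under Dempster conditioning on a subset of $\Theta$ and on its complement; see [Wilson, 92] for a reply. Here it is applied to cases in the underlying frames $\Omega_i$, where the uncertainty is additive, and there Dempster's rule satisfies it.

## 5 BAYESIAN CONDITIONING

**Definition: Conditioning a Source**

Let $D\subseteq\Omega_k$ with $P_k(D)>0$. Then $s|D$ is obtained from $s$ by replacing source $k$ by $(D,P_k(\cdot\mid D),I_k|_D)$. When $s|D$ is combinable, $\pi^{s|D}$ is regarded as a probability function on $\Omega^s$, concentrated on $\{\omega:\omega_k\in D\}$.

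**Definition: Splits and Parts**

A split of a combinable $s$ is a partition of one of the frames $\Omega_k$. Its parts are the structures $s|D$, for those cells $D$ which contain $\omega_k$ for some live $\omega$.

Thus impossible cases are ignored. Every split has at least one part, and every part is combinable.

## 6 CONSTRAINTS AND ASSUMPTIONS ON C-RULES

**Constraint: Admissibility**

$\pi$ is admissible if each $\pi^s$ is concentrated on the live elements.

This is the conjunction of Wilson's two constraints, respecting contradictions and respecting zero probabilities.

Call $s$ *elementary at $k$* if $|\Omega_k|=2$, all other $\Omega_i$ are singletons, and both elements of $\Omega^s$ are live. For admissible rules Wilson's assumptions are as follows.

**(A)** If $D=\Omega_k\setminus\{l\}$ and $\pi^s(\omega_k\in D)>0$, then $\pi^{s|D}=\pi^s(\cdot\mid\omega_k\in D)$.

**(B)** If $s$ is elementary at $k$, then $\pi^s(\omega)=P_k(\omega_k)$.

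His theorem is that $\pi_{DS}$ is the only admissible C-rule satisfying (A) and (B). The replacements are these.

**Definition: Assumption (S)**

For every split of a combinable $s$ into two cells, and every $\Gamma\subseteq\Omega^s$,
$$\min_u\pi^u(\Gamma)\le\pi^s(\Gamma)\le\max_u\pi^u(\Gamma),$$
where $u$ ranges over the parts of the split.

**Definition: Assumption (O)**

If $s$ is elementary at $k$, with elements $\omega,\omega'$ in either order, then $\pi^s(\omega)>0$ and
$$\pi^s(\omega)\ge\pi^s(\omega')\iff P_k(\omega_k)\ge P_k(\omega'_k).$$

**Proposition**

For admissible C-rules, (A) implies (S) and (B) implies (O). Neither converse holds.

**Proof**

By deleting elements one at a time, (A) extends to every $D$ with $\pi^s(\omega_k\in D)>0$. So $\pi^s$ is a convex combination of the $\pi^u$ for the parts $u$ of any split, which gives (S). Clearly (B) implies (O), and the power rule with exponents 2 satisfies (O) but not (B).

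For the remaining claim, alter $\pi_{DS}$ on one-source structures as follows. Let $H$ be the set of live elements among $1,2,3$. If $|H|$ is 1 or 2, use the uniform distribution on $H$. If $|H|=3$, give $1,2,3$ the probabilities $0.4,0.3,0.3$. Deleting 3 shows that (A) fails.

Assumption (S) is immediate unless a split separates a three-element $H$ into a pair and a singleton. In that case an event omitting the singleton has probability between 0 and its probability for the pair, as required. The other events are complements of these. ∎

**Theorem 1**

*An admissible C-rule satisfies (S) and (O) if and only if it is a power rule.*

**Corollary 1**

*$\pi_{DS}$ is the only admissible C-rule satisfying (S) and (B). Given (S) and (O), it suffices that (B) holds, for each $\Theta$, $\psi$ and $k$, in one structure elementary at $k$ with $P_k$ not uniform.*

Indeed, such a structure gives $t^{a_k}=t$ for some positive $t\neq1$. By the Proposition, Corollary 1 contains Wilson's theorem.

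Assumption (S) still refers to all subsets of $\Omega^s$, although many of these correspond to no proposition about $\Theta$. This can be avoided if the rule does not depend on how finely the propositions are described.

**Definition: Assumptions (S′), (O′) and (R)**

**(S′)** is (S) restricted to events $\{\omega:I^s(\omega)\subseteq X\}$. It says that $Bel^s(X)$ lies between the values $Bel^u(X)$.

**(O′)** is (O) restricted to structures with $I^s(\omega)\ne I^s(\omega')$.

**(R)** says that $Bel^{s^\rho}(\rho^{-1}(X))=Bel^s(X)$ for all combinable $s$, refinements $\rho$ and $X\subseteq\Theta$.

**Theorem 2**

*An admissible C-rule satisfies (S′), (O′) and (R) if and only if it gives the same combined beliefs as a power rule whose exponents do not depend on $\Theta$.*

For rules acting on belief functions themselves, the exponents are forced to be 1. Fix $n\ge1$. A *belief rule* assigns a mass function $m$ over $\Theta$ to each combinable tuple $(m_1,\dots,m_n)$ of mass functions over any frame $\Theta$. Here 'combinable' means that some choice of one focal set from each $m_i$ has non-empty intersection.

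**Corollary 2**

*Dempster's rule is the only belief rule with the following four properties.*

1. *Each focal set of $m$ has the form $A_1\cap\dots\cap A_n$, with $A_i$ focal for $m_i$.*
2. *Refining all the inputs along $\rho$ refines the output along $\rho$.*
3. *If $m_k=\lambda m'+(1-\lambda)m''$ with $0<\lambda<1$, then each combined belief lies between its values with $m'$ and with $m''$ in place of $m_k$. If only one of these two tuples is combinable, it equals the value for that tuple.*
4. *Suppose $m_k$ has just two focal sets $A,A'$, and each other input has just one, these having intersection $B$. If $A\cap B$ and $A'\cap B$ are non-empty and distinct, then $m(A\cap B)>0$, and $m(A\cap B)\ge m(A'\cap B)$ if and only if $m_k(A)\ge m_k(A')$.*

**Proof**

Dempster's rule clearly has properties 1, 2 and 4. Its belief in $X$ is a ratio of two non-negative functions linear in $m_k$. The denominator is positive for combinable tuples, and both functions vanish otherwise. This gives property 3.

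Conversely, given such a belief rule, define a C-rule for $\psi=\{1,\dots,n\}$ by sharing each output mass $m(A)$ equally among the live $\omega$ with $I^s(\omega)=A$. Property 1 makes this possible. Use $\pi_{DS}$ for other index sets. Properties 2–4 give (R), (S′) and (O′), so Theorem 2 supplies exponents $a_k$.

To find them we use the splitting argument of [Chambers et al., 23, Corollary 2]. Take $\Theta=\{0,1\}$, and let every source other than $k$ have a single element, with image $\Theta$. Source $k$ has the same mass function whether its elements have images $\{0\},\{1\}$ and probabilities $\frac12,\frac12$, or images $\{0\},\{1\},\{1\}$ and probabilities $\frac12,\frac14,\frac14$. Hence $2^{-a_k}=2\cdot4^{-a_k}$, and $a_k=1$. ∎

## 7 PROOF OF THE THEOREMS

A power rule satisfies (A), since normalising constants cancel, and therefore (S). It also satisfies (O), and it satisfies (R) if its exponents do not depend on $\Theta$. For admissible rules, (S′), (O′) and (R) depend only on the combined beliefs. This proves the 'if' statements.

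The converses are proved together. In *Case 1* the admissible rule $\pi$ satisfies (S) and (O), and every event is called *observable*. In *Case 2* it satisfies (S′), (O′) and (R), and the observable events are those of the form $\{\omega:I^s(\omega)\subseteq X\}$. Events with the same live elements are identified. By induction on the number of cells, the sandwich inequality for observable events holds for every split. The index set $\psi$ is fixed throughout.

The method is to add many equally probable elements to one source and use them as a measuring scale. The use of fine uniform partitions to turn comparisons into numbers is classical [Savage, 54].

### 7.1 ROWS AND TESTS

Fix $\Theta$, an index $k$, and the sources other than $k$. A *column* is an element $z\in\prod_{i\ne k}\Omega_i$ with all $P_i(z_i)>0$ and with $B_z=\bigcap_{i\ne k}I_i(z_i)$ non-empty. (If $\psi=\{k\}$ there is one column, with $B_z=\Theta$.) Suppose that the set $Z$ of columns is non-empty; the fixed sources are then called a *background*. For $A\subseteq\Theta$ put
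$$C(A)=\{z\in Z:A\cap B_z\ne\emptyset\},$$
and call $A$ *possible* if $C(A)\ne\emptyset$.

**Definition: Rows and Systems**

A row is a label $l\in\mathbb N$ together with a possible set $A_l$ and a weight $p_l>0$. Each row is either *plain* or *marked*. Its *type* is $(A_l,p_l)$, and it is *vacuous* if $A_l=\Theta$. A system is a non-empty finite set of rows with distinct labels. Rows added to a system always receive unused labels.

A system $U$ defines a combinable structure $s[U]$, consisting of the background and a $k$th source whose elements are the labels in $U$, with probabilities proportional to their weights.

- In Case 1 the frame is $\Theta$ and $I_k(l)=A_l$. Marking has no effect.
- In Case 2 the frame is $\Theta\times K_U$, where $K_U$ consists of the marked labels and an extra point $*$. Each background set is multiplied by $K_U$. We put $I_k(l)=A_l\times K_U$ for plain $l$, and $I_k(l)=A_l\times\{l\}$ for marked $l$.

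In both cases the live elements are the pairs $(l,z)$ with $z\in C(A_l)$.

**Definition: Tests**

A test on $U$ is a family $\Gamma$ of sets $\Gamma_l\subseteq C(A_l)$, $l\in U$. In Case 1 any such family is allowed. In Case 2 we require
$$\Gamma_l=\{z\in C(A_l):A_l\cap B_z\subseteq X_l\},$$
where, for some $X\subseteq\Theta$, $X_l=X$ for plain rows and $X\subseteq X_l\subseteq\Theta$ for marked rows. The *value* of the test is
$$f_U(\Gamma)=\pi^{s[U]}\{(l,z):z\in\Gamma_l\}.$$

This event is observable: in Case 2 it is given by the set $(X\times\{*\})\cup\bigcup_{l\text{ marked}}(X_l\times\{l\})$. A test restricts to a test on any subsystem, denoted by the same letter. We write $f_l$ for $f_{\{l\}}$.

A row is *full* if $\Gamma_l=C(A_l)$ and *empty* if $\Gamma_l=\emptyset$. Taking $X=\emptyset$ makes all plain rows empty and leaves the $X_l$ for marked rows unrestricted. The *share* of row $l$ is $\mu_U(l)=\pi^{s[U]}(\omega_k=l)$, so $\mu_U$ is a probability function on $U$.

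Two facts will be used repeatedly.

**(F1)** *If $U$ is partitioned into systems $U_j$, then $f_U(\Gamma)$ lies between the least and the greatest of the $f_{U_j}(\Gamma)$.*

In Case 1 this is the sandwich inequality. In Case 2, $s[U]|U_j$ is the refinement of $s[U_j]$ along the map which sends the labels in $K_U\setminus K_{U_j}$ to $*$. By (R) the test event has the same probability in these two structures, so the sandwich inequality again applies.

**(F2)** *Let $t\ge1$. Suppose that, for each column $z$, the rows with $z\in C(A_l)$ can be divided into pairs $(l,l')$ with $z\in\Gamma_l$, $z\notin\Gamma_{l'}$ and $p_l=tp_{l'}$. Then $f_U(\Gamma)=\frac12$ if $t=1$, and $\frac12<f_U(\Gamma)<1$ if $t>1$.*

To see this, split the background sources successively into singletons. Then split source $k$ into the given pairs and the remaining rows, which yield no part. Each of the finitely many resulting parts is elementary, and the test event contains only the element belonging to the first row of the pair. In Case 2 the two elements have different images, since an observable event separates them. Now apply (O) or (O′), and the sandwich inequality.

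### 7.2 EVEN SYSTEMS

A system is *even* if it has at most one plain row and every type occurs an even number of times. It is *marked* if all its rows are marked.

**Lemma 1**

In an even system, rows of the same type have equal shares.

**Proof**

Pair the rows by type, with the two given rows forming a pair. In each pair make one marked row full and the other row empty. By (F2), the full rows have total share $\frac12$, and hence so do the empty rows. Exchanging the roles within a pair of marked rows shows that their shares are equal. At most one pair contains a plain row, and its two shares are then equal by subtraction. ∎

**Lemma 2**

Let $W$ be the disjoint union of systems $U$ and $V$. Suppose that $V$ is marked and is divided into $N$ blocks, each of $\mu_V$-probability $1/N$. Let $\Gamma$ be a test on $U$ which extends to a test on $W$ when any chosen blocks are made full and the others empty. Write $\Gamma^0$ for the extension with all blocks empty. Then
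$$|f_W(\Gamma^0)-\mu_W(U)f_U(\Gamma)|\le\mu_W(U)/N.$$

**Proof**

Let $j=\lfloor Nf_U(\Gamma)\rfloor$. With any $j$ blocks full, the value on $V$ is $j/N$, so by (F1) the value on $W$ is at least $j/N$. Averaging over all choices of $j$ blocks gives
$$f_W(\Gamma^0)+(1-\mu_W(U))\,j/N\ge j/N.$$
Thus $f_W(\Gamma^0)\ge\mu_W(U)j/N$. The same argument with $j=\lceil Nf_U(\Gamma)\rceil$ gives the upper bound. ∎

The condition on $\Gamma$ always holds when its plain rows are empty.

**Lemma 3**

If $U\subseteq W$ are even and all rows of $W\setminus U$ are marked, then $\mu_W(l)=\mu_W(U)\mu_U(l)$ for $l\in U$.

**Proof**

Assume $U\ne W$. Form $W^+$ by adding $N$ marked copies of $W$ to $W$, and let $U^+\subset W^+$ consist of $U$ and its copies. By Lemma 1, the added copies of $W$ are blocks as in Lemma 2, and $\mu_{W^+}(W)=1/(N+1)$. Apply Lemma 2 to the test in which one marked row $l$ is full and the rest are empty. This gives
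$$(N+1)\mu_{W^+}(l)\to\mu_W(l)\qquad(N\to\infty).$$
By Lemma 1 the same holds for a plain row. Consequently $\mu_{W^+}(U^+)\to\mu_W(U)$. Likewise $(N+1)\mu_{U^+}(l)\to\mu_U(l)$ for $l\in U$.

The system $W^+\setminus U^+$ is marked and even, and consists of $N+1$ copies of $W\setminus U$. Apply Lemma 2 to $U^+$, making a marked row $l\in U$ and its copies full and the rest empty:
$$\big|(N+1)\mu_{W^+}(l)-\mu_{W^+}(U^+)\,(N+1)\mu_{U^+}(l)\big|\le\frac1{N+1}.$$
Letting $N\to\infty$ proves the result for marked $l$, and Lemma 1 gives it for a plain row. ∎

For a marked vacuous row $v$ and a possible set $A$, put
$$g_v(A)=\pi^{s[\{v\}]}(\{v\}\times C(A)).$$
This is one minus the value of the test $\Gamma_v=Z\setminus C(A)$, which in Case 2 is given by $X_v=\Theta\setminus A$. Call the background *regular* if all these numbers are positive. It will emerge that every background is regular.

**Lemma 4**

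For a regular background there are an exponent $a>0$ and numbers $g(A)>0$, for possible $A$, such that the shares in every even system are proportional to
$$h(l)=p_l^{\,a}\,g(A_l).$$
Moreover, $g(A)$ lies between $g_v(A)$ and $g_{v'}(A)$ for two marked vacuous rows $v,v'$. In particular $g(A)=1$ if $C(A)=Z$.

**Proof**

*(i) Ratios do not depend on the system.* Suppose that rows of two distinct types have positive shares in ratio $r$ in one marked even system $U$. Let $W$ be another marked even system containing both types. Take a marked system $U_0$ with two rows of each of these types, and with labels unused in $U$ or $W$.

By Lemma 1, $U$ has positive share in $U\cup U_0$, and $W$ has positive share in $W\cup U_0$. Lemmas 1 and 3 show that the two types have positive shares in ratio $r$ in $U\cup U_0$, and hence in $U_0$. They then show that the first share is $r$ times the second in $W\cup U_0$, and hence in $W$.

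*(ii) Changing the weight.* Let $t>1$. Take four marked vacuous rows of weights $tp,tp,p,p$, with the first two full and the others empty. By (F2) and Lemma 1, the shares of the two types have a ratio $\phi(t)\in(1,\infty)$. It does not depend on $p$, because $s[U]$ depends only on ratios of weights.

Applying (i) in a system with three vacuous types gives $\phi(tt')=\phi(t)\phi(t')$. So $x\mapsto\log\phi(e^x)$ is additive and positive on $(0,\infty)$. It is therefore increasing, and hence linear. Thus $\phi(t)=t^a$ with $a>0$.

*(iii) Changing the set.* Put $g(\Theta)=1$, and let $A\ne\Theta$ be possible. Let $U=\{v,v'\}$ consist of marked rows of type $(\Theta,p)$, with fixed labels. Let $V$ consist of an even number $N$ of marked rows of type $(A,p)$. In $W=U\cup V$, let $x$ be the share of a row of $V$ and $y$ that of a row of $U$, so that $Nx+2y=1$.

Take $\Gamma_v=Z\setminus C(A)$, make $N/2+1$ rows of $V$ full, and make all other rows empty. A column in $C(A)$ is compatible with all $N+2$ rows, and belongs to $\Gamma_l$ for exactly half of them. Any other column is compatible only with $v$ and $v'$, and belongs to $\Gamma_v$ only. By (F2) the value is $\frac12=Nx/2+y$. Subtracting the full rows gives
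$$\pi^{s[W]}\big(\{v\}\times(Z\setminus C(A))\big)=y-x.$$
The same holds for $v'$. In particular $y\ge x$, so $y>0$.

Now let $\Gamma'$ be the test on $U$ with $\Gamma'_v=\Gamma'_{v'}=Z\setminus C(A)$, and define $g(A)=1-f_U(\Gamma')$. This does not depend on $p$. By (F1) it lies between $g_v(A)$ and $g_{v'}(A)$, so it is positive. Lemma 2, with single rows as blocks, gives
$$|2(y-x)-2y(1-g(A))|\le 2y/N,$$
that is, $|x/y-g(A)|\le1/N$. For large $N$ the ratio $x/y$ is therefore positive, and by (i) it does not depend on $N$. Hence it equals $g(A)$.

*(iv) Marked even systems.* Enlarge the system by a pair of marked vacuous rows for each weight that occurs. By (i)–(iii), the shares in the enlarged system are proportional to $h$. Lemma 3 gives the same for the original system.

*(v) An even system $W$ with a plain row.* Let $V$ consist of $N$ marked copies of $W$, and let $v\in V$ be a copy of $l\in W$. With $v$ full and all other rows empty, (F1) gives $\mu_{W\cup V}(v)\le\mu_V(v)$. Write $h(W)=\sum_{l\in W}h(l)$. Lemmas 1 and 3 and step (iv) give
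$$\mu_W(l)=(N+1)\mu_{W\cup V}(v)\le\frac{N+1}{N}\,\frac{h(l)}{h(W)}.$$
So $\mu_W(l)\le h(l)/h(W)$ for every $l$. Both sides sum to 1, so equality holds. ∎

### 7.3 AN AVERAGING FORMULA

The next lemma removes both the marking and the evenness.

**Lemma 5**

For a regular background, a system $U$ of plain rows and a test $\Gamma$ on $U$,
$$f_U(\Gamma)=\frac{\sum_{l\in U}h(l)f_l(\Gamma)}{h(U)}.$$

**Proof**

Put $T=\Theta$ in Case 1. In Case 2 put $T=\Theta\setminus X$, where $X$ defines the test. If $T$ is not possible, every $B_z$ lies in $X$, every row is full, and both sides equal 1. So assume $T$ is possible. Marked rows with set $T$ can be made full or empty at will alongside $\Gamma$: in Case 2, take $X_v=\Theta$ or $X_v=X$.

Let $r>0$. For even $N$, a *ruler* is a system of $N$ marked rows with set $T$, whose common weight is chosen so that each has $h=r/N$. All limits below are as $N\to\infty$ with $r$ fixed.

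*(i) One row and one ruler.* Let $l\in U$, let $Q$ be a ruler, and put $\lambda=r/(r+h(l))$. We claim that $\mu_{\{l\}\cup Q}(Q)\to\lambda$.

The system $\{l\}\cup Q$ is not even, so we compare three versions of it. Put $l_1=l$ and $Q_1=Q$. Take marked rows $l_2,l_3$ of the same type as $l$, and further rulers $Q_2,Q_3$. Write $W_i=\{l_i\}\cup Q_i$. Consider any subsequence along which the three numbers $\mu_{W_i}(Q_i)$ converge, with limits $\lambda_i$.

For $i\ne j$ the system $W_i\cup W_j$ is even, so by Lemma 4 each ruler row has share $\lambda/(2N)$ in it. Given $x,y\in[0,1]$, make $\lfloor Nx\rfloor$ rows of $Q_i$ and $\lfloor Ny\rfloor$ rows of $Q_j$ full, and all other rows empty. First choose the rows with the greatest shares in $W_i$ and $W_j$ respectively, and then those with the least. In the limit, (F1) gives
$$\min(\lambda_ix,\lambda_jy)\le\tfrac12\lambda(x+y)\le\max(\lambda_ix,\lambda_jy).$$
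Taking $x=1$, $y=0$ shows that $\lambda_i>0$. Taking $x=\lambda_j$, $y=\lambda_i$ then gives
$$1/\lambda_i+1/\lambda_j=2/\lambda.$$
This holds for all three pairs, so every $\lambda_i$ equals $\lambda$. The claim follows.

Now keep $\Gamma_l$ on row $l$. By Lemmas 1 and 2, its contribution to the value on $\{l\}\cup Q$ tends to $(1-\lambda)f_l(\Gamma)$. If the $\lfloor Nx\rfloor$ ruler rows of greatest share are full and the others empty, the value is therefore at least
$$\frac{h(l)f_l(\Gamma)+rx}{h(l)+r}-o(1).\tag{1}$$
If those of least share are used, the value is at most the same fraction plus $o(1)$.

*(ii) All the rows.* Let $d$ be the right-hand side of the formula in the lemma, and let $c\in(0,1)$. Choose $r$ so large that
$$x_l=c+h(l)\,(c-f_l(\Gamma))/r$$
lies in $[0,1]$ for all $l\in U$. For $x=x_l$ the fraction in (1) equals $c$.

Give each $l$ its own ruler $Q_l$, with $\lfloor Nx_l\rfloor$ rows full and the rest empty, and let $V=\bigcup_lQ_l$. By Lemma 1, $\mu_V$ is uniform, so the value on $V$ tends to
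$$\frac1{|U|}\sum_{l\in U}x_l=c+\frac{(c-d)\,h(U)}{r\,|U|}.\tag{2}$$

Suppose $c<d$, and choose the full rows of $Q_l$ to be those of greatest share in $\{l\}\cup Q_l$. By (1) and (F1), the value on $U\cup V$ is at least $c-o(1)$. By (2), the value on $V$ tends to a limit below $c$. Applying (F1) to the partition into $U$ and $V$ forces $f_U(\Gamma)\ge c$.

If $c>d$, choosing the rows of least share gives $f_U(\Gamma)\le c$ in the same way. Since $c\in(0,1)$ was arbitrary, $f_U(\Gamma)=d$. ∎

### 7.4 COMPLETION OF THE PROOF

Call a source *certain* if its underlying frame is a singleton, and *uncertain* otherwise. Call a background certain if all its sources are certain.

A certain background has one column, so it is regular. Lemma 5 then shows that, in a structure with at most one uncertain source, an observable event which omits a live element has probability less than 1. (Elements of that source belonging to no live $\omega$ are first removed by a split. In Case 2, (R) identifies $\Theta$ with $\Theta\times\{*\}$. The same reductions are made whenever Lemma 5 is applied below.) Applying this to $s[\{v\}]$ shows that every background with at most one uncertain source is regular.

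For $t>0$, let $E_t$ consist of four marked vacuous rows with fixed labels and weights $t,t,1,1$. Make the first two full and the others empty. On a regular background with exponent $a$, Lemma 4 gives this test the value
$$\sigma_a(t)=\frac{t^a}{1+t^a}.$$

**Lemma 6**

All certain backgrounds for source $k$ over $\Theta$ have the same exponent $a_k$. In Case 2 it does not depend on $\Theta$.

**Proof**

Take two certain backgrounds, with exponents $b$ and $b'$, which differ only in source $i$ and use different labels there. Form a third background whose source $i$ contains both of these elements, each with probability $\frac12$. It is regular; let its exponent be $a$.

Consider $s[E_t]$ on this third background, and apply Lemma 5 to it with source $i$ in the role of source $k$. This is permitted because only one of the remaining sources is uncertain. The two elements of source $i$ have equal weights and are compatible with every column, so they have equal values of $h$. Hence
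$$\sigma_a(t)=\tfrac12\big(\sigma_b(t)+\sigma_{b'}(t)\big)\qquad\text{for all }t>0.$$
If $b<b'$, dividing by $t^b$ and letting $t\to0$ gives $t^{a-b}\to\frac12$, which is impossible. By symmetry $b=b'$.

Any two certain backgrounds can be changed into the same one by steps of this kind: replace each source in turn by a certain source with image $\Theta$ and a new label. This proves the first statement.

In Case 2, use a certain background in which every image is $\Theta$. Then $s[E_t]$ is a refinement of the corresponding structure built from a one-point frame. By (R), the two exponents agree. ∎

These exponents define a power rule. We show, by induction on the number of uncertain sources, that $\pi^s$ agrees with it on observable events. In Case 2 the induction covers all frames at once. If there is no uncertain source, $\Omega^s$ is a singleton and there is nothing to prove.

Otherwise choose an uncertain source $k$, take the others as background, and define a measure $w$ on $Z$ by
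$$w(z)=\prod_{i\ne k}P_i(z_i)^{a_i}.$$
The inductive hypothesis applies to every one-row system. It gives $g_v(A)=w(C(A))/w(Z)$ for all $v$. So the background is regular, and Lemma 4 gives $g(A)=w(C(A))/w(Z)$.

Splitting the background sources of $s[E_t]$ into singletons gives parts in which the test has value $\sigma_{a_k}(t)$. By the sandwich inequality it has this value in $s[E_t]$, so the exponent of the background is $a_k$.

Regard the elements of $\Omega_k$ that belong to a live $\omega$ as plain rows, with $p_l=P_k(l)$ and $A_l=I_k(l)$. An observable event is then a test $\Gamma$, and the inductive hypothesis gives $f_l(\Gamma)=w(\Gamma_l)/w(C(A_l))$. By Lemma 5,
$$\pi^s(\Gamma)=\frac{\sum_lP_k(l)^{a_k}\,w(\Gamma_l)}{\sum_lP_k(l)^{a_k}\,w(C(A_l))},$$
which is the value given by the power rule. This proves Theorems 1 and 2. ∎

## 8 DISCUSSION

None of the four properties in Corollary 2 can be omitted. Each of the following rules, for $n=2$, has the other three properties and differs from Dempster's rule. The numerical examples use $\Theta=\{0,1\}$.

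*Without property 1.* Draw a pair of intersecting focal sets with Dempster's probabilities. Whenever the two sets just drawn are equal, draw again with probability $\frac12$. Output the union of all the intersections drawn. If $D$ is Dempster's belief function and $\kappa$ his normalising denominator, the resulting belief function is
$$\frac{D(X)-e(X)}{1-e(X)},\qquad e(X)=\frac1{2\kappa}\sum_{A\subseteq X}m_1(A)m_2(A).$$
This is a ratio of bilinear forms, which gives property 3. It respects refinement, and equals $D$ when either input has only one focal set. For two uniform probability functions it gives belief $\frac13$ to $\{0\}$, instead of $\frac12$.

*Without property 2.* Before normalising, double the product $m_1(A)m_2(B)$ whenever $A=B$ is a singleton. If both inputs give mass $\frac12$ to each of $\{0\}$ and $\Theta$, the belief in $\{0\}$ is $\frac45$, instead of $\frac34$.

*Without property 3.* Draw $A$ from $m_1$, conditioned on meeting some focal set of $m_2$. Then draw $B$ from $m_2$, conditioned on meeting $A$, and output $A\cap B$. If $m_1$ is the uniform probability function and $m_2$ gives mass $\frac12$ to each of $\{0\}$ and $\Theta$, the belief in $\{0\}$ is $\frac12$, instead of $\frac23$.

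*Without property 4.* Double the product whenever $A=B$. The inputs of the second example then give $\frac23$.

The proof requires the rule to be defined for arbitrarily large underlying frames, and Theorem 2 also uses arbitrarily fine refinements. No claim is made for rules defined only on a restricted class, such as the simple support functions.

The results do not settle which bodies of evidence ought to be combined by Dempster's rule, but they show what rejecting it involves. Any other belief rule with properties 1, 2 and 4 must sometimes assign a proposition a belief that is higher than in every possible case of a two-way division of a source, or lower than in every such case.

## References

Billot, A., Gilboa, I., Samet, D., and Schmeidler, D., 05, Probabilities as Similarity-Weighted Frequencies, *Econometrica* 73: 1125–1136.

Chambers, C. P., Masatlioglu, Y., and Raymond, C., 23, Coherent Distorted Beliefs, arXiv:2310.09879.

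Dekel, E., 86, An Axiomatic Characterization of Preferences under Uncertainty: Weakening the Independence Axiom, *Journal of Economic Theory* 40: 304–318.

Dempster, A. P., 67, Upper and Lower Probabilities Induced by a Multivalued Mapping, *Annals of Mathematical Statistics* 38: 325–339.

Dubois, D., and Prade, H., 86, On the Unicity of Dempster Rule of Combination, *Int. J. Intelligent Systems* 1: 133–142.

Hájek, P., 92, Deriving Dempster's Rule, *Proc. IPMU'92*.

Hamze Bajgiran, H., and Owhadi, H., 21, Aggregation of Models, Choices, Beliefs, and Preferences, arXiv:2111.11630.

Klawonn, F., and Schwecke, E., 92, On the Axiomatic Justification of Dempster's Rule of Combination, *Int. J. Intelligent Systems* 7: 469–478.

Klawonn, F., and Smets, Ph., 92, The Dynamic of Belief in the Transferable Belief Model and Specialization-Generalization Matrices, *Proc. 8th Conference on Uncertainty in Artificial Intelligence*; arXiv:1303.5408.

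Pearl, J., 90, Reasoning with Belief Functions: An Analysis of Compatibility, *Int. J. Approximate Reasoning* 4: 363–389.

Savage, L. J., 54, *The Foundations of Statistics*, Wiley, New York.

Shafer, G., 76, *A Mathematical Theory of Evidence*, Princeton University Press.

Smets, Ph., 90, The Combination of Evidence in the Transferable Belief Model, *IEEE Trans. Pattern Analysis and Machine Intelligence* 12: 447–458.

Wilson, N., 92, How Much Do You Believe?, *Int. J. Approximate Reasoning* 6: 345–365.

Wilson, N., 93, The Assumptions Behind Dempster's Rule, *Proc. 9th Conference on Uncertainty in Artificial Intelligence*, 527–534; arXiv:1303.1518.
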